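# Algorithmic Collusion by Extinction: The Limits of a Small Tick Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Cross learning in the market making game of Cartea, Chang and Penalva (2022), where $I$ market makers start from uniform policies and share a deterministic, non-increasing learning rate of at most $1/2$. Under price priority with a small tick $\vartheta$, the replicator dynamics reach the Nash offers in time $\Theta(\vartheta^{-I/(I-1)})$. We prove that the algorithm itself needs $\exp(\Theta(\vartheta^{-1/(I-1)}))$ periods under the best schedule of learning rates. With two market makers, for any tick and latency, offers in period $N$ exceed a constant multiple of $1/\log N$ with high probability. If the two use a fixed schedule $\gamma n^{-\alpha}$ with $0\le\alpha<1$, the time needed under price priority is at least a tower of exponentials whose height diverges as the tick shrinks. With a large finite latency parameter and a fine tick, they never reach the Nash offers, with probability close to one.

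Keywords: Tacit Collusion, Cross Learning, Replicator Dynamics, Market Making, Tick Size, Lower Bounds

> *Is it possible to choose the gain parameter sequence so that the algorithm a.s. never fails?*
>
> Lamberton, Pagès and Tarrès (2004)

## 1. Introduction

A finer price grid lets liquidity providers undercut each other by smaller amounts. Cartea, Chang and Penalva (2022), henceforth CCP, argue that this limits the rents of learning algorithms. They approximate several algorithms by ordinary differential equations (ODEs), relate the limits of these ODEs to Nash equilibria, and bound the equilibrium offers in terms of the tick. Their argument requires a small learning rate, and their experiments show that convergence slows as the tick shrinks. They do not determine how small the rate must be, or how the waiting time scales.

In this paper, we determine the waiting time for Cross learning, which CCP approximate by the replicator dynamics. The obstacle is that a profitable market maker loses almost all her weight on competitive offers long before competition makes those offers attractive. The ODE recovers from an exponentially small weight. The algorithm cannot recover until it plays one of those offers, so they are effectively extinct.

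Our lower bounds assume a common, deterministic, non-increasing learning rate of at most $1/2$, and initial policies that favour no offer in distribution. We show that, with high probability, at least one of the $I$ market makers keeps nearly all her weight above $c(\log N)^{-(I-1)}$ for the first $N$ periods. When $I=2$, both do, so the bound applies to trading costs. These results hold for every tick and latency.

When execution is close to price priority, the resulting exponential bound on the convergence time has the correct exponent. To prove this, we find the order of the mean offer along the replicator dynamics from the uniform policy. Finally, we show that for two market makers a fixed schedule $\gamma n^{-\alpha}$, $0\le\alpha<1$, is far slower than the best one, and can sustain supracompetitive offers forever.

Our results relate to three strands of the literature. First, Börgers and Sarin (1997) link the rule of Cross (1973) to the replicator dynamics over finite horizons, and point out that the long-run behaviour can differ. The closest work is Lamberton, Pagès and Tarrès (2004). For one agent with two actions, they show that the better action may never be played, and that with a constant rate the failure probability vanishes with the rate. We borrow their urn representation and their argument about unplayed actions. What is new is that competition makes extinction overwhelmingly likely, and that no schedule avoids an exponential delay. The logarithmic effect of a small cutoff resembles that found for travelling fronts by Brunet and Derrida (1997).

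Second, Deng et al. (2022), Nisan and Zerah (2026), and Onger and Foscari (2026) prove that mean-based, domination-avoiding, and no-internal-regret learners, respectively, approach competitive outcomes in related games. Xu and Zhao (2024) study the slow collapse of collusion between memoryless Q-learners. These results concern other algorithms.

Third, Wu, Xu and Yao (2022) and Panageas et al. (2023) prove exponential lower bounds for dual averaging and for fictitious play in games designed for the purpose. Our bounds hold in the standard Bertrand game, where the limiting ODE needs only polynomial time.

Section 2 presents the model, Section 3 the lower bounds, and Section 4 the upper bounds. Section 5 discusses their scope, and the Appendix contains the longer proofs.

## 2. Market making with Cross learning

### 2.1. The stage game

We use the game in Section 4.1 of CCP, with prices measured in units of the monopoly offer. There are $I\ge2$ market makers, and the offers are $\mathcal A=\{\vartheta,2\vartheta,\dots,1\}$, where $\vartheta=1/K$ and $K\ge2$. Exactly one offer is filled in each period. Market maker $i$ wins with probability

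$$P_i=\frac{\exp(-\mu a_i)}{\sum_j\exp(-\mu a_j)} .$$

The winner receives her offer and the others receive zero. The latency parameter is $\mu\in(0,\infty]$. The case $\mu=\infty$ is *price priority*: the lowest offer wins, with ties broken uniformly.

The upper bound on symmetric pure equilibrium offers in Proposition 5 of CCP is

$$U^*=\frac{I\vartheta}{(I-1)(1-e^{-\mu\vartheta})}\le 2(\vartheta+1/\mu). \tag{1}$$

For finite $\mu$, it bounds every offer in every pure equilibrium. Indeed, the highest offer $a$ is filled with probability $P\le1/I$, and a cut of one tick is unprofitable only if $a(1-P)(1-e^{-\mu\vartheta})\le\vartheta$. We call $(0,U^*]$ the *Nash range*.

### 2.2. Algorithm dynamics

In period $n\ge1$, the market makers independently draw offers $a_i(n)$ from their policies $x_i(n,\cdot)$ and receive rewards $r_i(n)$. Cross learning sets

$$x_i(n+1,a)=\big(1-\gamma_nr_i(n)\big)\,x_i(n,a)+\gamma_nr_i(n)\,\mathbf 1\{a_i(n)=a\}. \tag{2}$$

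We make two standing assumptions.

- The learning rates are deterministic, with $1/2\ge\gamma_1\ge\gamma_2\ge\dots>0$. They may depend on the game and on the horizon.
- Each initial policy is positive and exchangeable across offers. This covers the uniform policy and the flat Dirichlet distribution used by CCP.

Let $F_i(n,p)=\sum_{a\le p}x_i(n,a)$, and define the time to reach the Nash range as

$$N^*=\inf\{n:\ F_i(n,U^*)\ge1/2\text{ for all }i\}.$$

We write $\beta=1/(I-1)$ and fix a tolerance $\eta\in(0,1/8]$. The positive constants $c$ and $C$ depend only on $I$, on $\eta$, and on the exponent $\alpha$ where it appears.

## 3. Tick size and supracompetitive offers

### 3.1. Intuition

Suppose that a market maker has accumulated reward $R_i$ by time $t$, both scaled by the learning rate. Her weight on the offer $a$ has changed by a factor of at most about $e^{at-R_i}$, so she rarely quotes below $R_i/t$. Whoever wins a trade therefore raises her $\log R_i$ by at least $dt/t$. Someone always wins, so $\prod_iR_i\gtrsim t$.

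Hence, before anyone quotes $p$, one of her rivals has accumulated a reward of order $p^{-\beta}$. That rival's weight on much lower offers is exponentially small. The next subsection makes this precise.

### 3.2. Any number of market makers

Set $\gamma_0=1/2$ and $\lambda_n(a)=-\log(1-\gamma_na)$, and define

$$\Lambda_n(a)=\sum_{m=0}^{n-1}\lambda_m(a),\qquad t_n=\Lambda_n(1),\qquad R_i(n)=1+\sum_{m=1}^{n-1}\lambda_m(r_i(m)).$$

We have $\gamma_na\le\lambda_n(a)\le a\lambda_n(1)\le2\gamma_na$, and hence $at_n/2\le\Lambda_n(a)\le at_n$. Also, $t_1=\log2$, $t_{n+1}\le2t_n$, and the increments of $R_i$ are less than one.

**Lemma 1** *The process $Z_i(n)=\sum_{a}a^{-1/2}x_i(n,a)\,e^{R_i(n)-1-\Lambda_n(a)}$ is a supermartingale with $\mathbb E Z_i(1)\le2$. Moreover, for $p\le1$,*

$$F_i(n,p)\le e\,Z_i(n)\sqrt p\;e^{pt_n-R_i(n)}. \tag{3}$$

**Proof** By (2), the quantity $e^{R_i(n)}x_i(n,a)$ changes only if $i$ wins with the offer $a$. It then increases by $e^{R_i(n)}\gamma_na/(1-\gamma_na)$. This event has conditional probability at most $x_i(n,a)$, so the conditional mean grows by a factor of at most $e^{\lambda_n(a)}$. Next, $\mathbb EZ_i(1)\le K^{-1}\sum_k(k/K)^{-1/2}\le2$. Retaining the terms with $a\le p$ gives (3). □

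**Lemma 2** *There is a random variable $D\ge0$ with $\mathbb ED\le10I$ such that $\prod_iR_i(n)\ge e^{-D}t_n$ for all $n$.*

**Proof** The function $y\mapsto\log\sum_{k\ge1}e^{ky}/k$ is convex, and equals $\log\lambda_n(a)$ at $y=\log\gamma_n+\log a$. Thus $\lambda_m(a)/\lambda_n(a)$ is non-decreasing in $a$ when $m<n$, because $\gamma_m\ge\gamma_n$. Summing over $m$ gives $\lambda_n(a)/\Lambda_n(a)\ge\lambda_n(1)/t_n$.

Let $w$ win period $n$ with the offer $a$, and put $z_n=\min\{1,\Lambda_n(a)/R_w(n)\}$. Then

$$\frac{R_w(n+1)}{R_w(n)}\ge1+z_n\frac{\lambda_n(1)}{t_n}\ge\Big(\frac{t_{n+1}}{t_n}\Big)^{z_n}.$$

Since $t_1<1$, the product inequality holds with $D=\sum_{n\ge1}(1-z_n)\log(t_{n+1}/t_n)$.

If $R\ge1$ and $\Lambda_n(a)<R$, then $at_n/2<R^2$. Together with $u\le e^{u-1}$, this gives

$$\Big(1-\frac{\Lambda_n(a)}R\Big)^+\le\sqrt{\frac2{at_n}}\;e^{R-1-\Lambda_n(a)}.$$

Bound $1-z_n$ by the sum of these terms over all market makers, and take expectations. Lemma 1 gives $\mathbb E(1-z_n)\le2I\sqrt{2/t_n}$. As $t_{n+1}\le2t_n$,

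$$\mathbb ED\le4I\int_{\log2}^\infty s^{-3/2}\,ds\le10I.\qquad\square$$

**Lemma 3** *Fix $i$, $p$, $\delta$ and $N$. Outside an event of probability at most $N\delta$, if $F_i(m,p)\le\delta$ for some $m\le N$, then $F_i(n,p)\le\delta$ for all $m\le n\le N$.*

**Proof** Start at the first such $m$. By (2), $F_i(\cdot,p)$ cannot increase until $i$ quotes at or below $p$. Until then, she does so with conditional probability at most $\delta$ per period. □

**Proposition 1** *Let $N\ge2$. With probability at least $1-\eta$, there is a market maker $j$ such that*

$$F_j\big(n,\;c\,(\log N)^{-(I-1)}\big)\le\eta\quad\text{for all }n\le N.$$

**Proof** Set $B=24I/\eta$, $\delta=\eta/(2IN)$, $M=2\log(eB/\delta)$, and

$$p=\min\Big\{\frac{e^{-B}}{2(M+1)^{I-1}},\ \Big(\frac\eta{eB}\Big)^2\Big\}\ge c\,(\log N)^{-(I-1)}.$$

By Markov's inequality and the maximal inequality for supermartingales, $D\le B$ and $\sup_{i,n}Z_i(n)\le B$ outside an event of probability $12I/B=\eta/2$. Discard this event, and the exceptional events of Lemma 3, whose total probability is at most $IN\delta=\eta/2$.

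Let $\nu$ be the first period in which some $R_j$ is at least $M$. For $n\le\nu$, every $R_j(n)$ is at most $M+1$, so Lemma 2 gives $R_i(n)\ge2pt_n$ for every $i$. By (3),

$$F_i(n,p)\le eB\sqrt p\,e^{-R_i(n)/2}\le\eta\qquad\text{for all }i\text{ and }n\le\nu .$$

This suffices if $\nu>N$. Otherwise, the market maker with $R_j(\nu)\ge M$ has $F_j(\nu,p)\le\delta$, and Lemma 3 extends this bound to period $N$. □

The proof uses only that one offer is filled in each period. Proposition 1 therefore holds for any such execution rule, including asymmetric and history-dependent ones. Combining it with (1) gives the following.

**Corollary 1** *If $2\le N\le\exp\big(c\,(\vartheta+1/\mu)^{-1/(I-1)}\big)$, then $\mathbb P(N^*\le N)\le\eta$.*

### 3.3. Trading costs with two market makers

Liquidity takers would be unharmed if another market maker quoted low offers. The next lemma rules this out in a duopoly.

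**Lemma 4** *Let $I=2$, $p\in(0,1]$ and $\epsilon\in(0,1/32]$. Outside an event of probability at most $8\epsilon/\eta$, the following holds for every $N\le\infty$. If one market maker has $F_j(n,p)\le\eta$ for all $n\le N$, then both have $F_i(n,\epsilon p)\le\eta$ for all $n\le N$.*

**Proof** Fix $i$, with rival $j$. Let $\mathcal L=\mathcal A\cap(0,\epsilon p]$ and $\mathcal H=\mathcal A\cap(p/2,p]$. We may assume that $\mathcal L$ is non-empty. Then $pK\ge32$ and $|\mathcal L|\le3\epsilon|\mathcal H|$. Put $W_n=x_i(n,\mathcal L)/x_i(n,\mathcal H)$. Exchangeability gives

$$\mathbb E\min\{W_1,1/8\}\le\frac98\,\mathbb E\frac{W_1}{1+W_1}=\frac98\,\frac{|\mathcal L|}{|\mathcal L|+|\mathcal H|}\le4\epsilon .$$

Consider a period with $F_j(n,p)\le1/2$, and set $u=\gamma_np/x_i(n,\mathcal H)$. A win by $i$ in $\mathcal L$ has probability at most $x_i(n,\mathcal L)$ and raises $W_n$ by at most $2\epsilon u$. A win by $i$ in $\mathcal H$ has probability at least $x_i(n,\mathcal H)/4$ and divides $W_n$ by at least $1+u/2$. Nothing else changes $W_n$. When $W_n<1/8$, the drift of $\min\{W_n,1/8\}$ is therefore at most

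$$x_i(n,\mathcal L)\Big[\min\{2\epsilon u,1/8\}-\frac{u}{4(2+u)}\Big]\le0,$$

as one checks separately for $u\le2$ and $u\ge2$. When $W_n\ge1/8$, the minimum cannot increase.

Hence $\min\{W_n,1/8\}$, stopped when $F_j(n,p)$ first exceeds $1/2$, is a supermartingale. It reaches $\eta$ with probability at most $4\epsilon/\eta$. Finally, $F_i(n,\epsilon p)\le W_n$. Sum over the two choices of $i$. □

**Proposition 2** *Let $I=2$ and $N\ge2$. With probability at least $1-\eta$, both market makers satisfy $F_i(n,c/\log N)\le\eta$ for all $n\le N$. In particular, the expected price paid in period $N$ is at least $c/(2\log N)$.*

**Proof** Apply Proposition 1 with tolerance $\eta/2$, and Lemma 4 with $\epsilon=\eta^2/16$. Both offers in period $N$ then exceed $c/\log N$ with probability at least $1-3\eta>1/2$. □

### 3.4. Asymptotic learning outcomes

Proposition 2 allows the schedule to be tuned to the horizon. Under the usual fixed schedules, the floor on offers barely moves at all. Define $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=\exp(\mathrm{tow}(h))$, and let $\log^*y$ be the least $h$ with $\mathrm{tow}(h)\ge y$.

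**Proposition 3** *Let $I=2$, and suppose that $\gamma_n\ge\gamma n^{-\alpha}$ for all $n$, where $\gamma\in(0,1/2]$ and $\alpha\in[0,1)$. There is $c\in(0,1)$ such that, with probability at least $1-\eta$, for both $i$ and all $n\ge1$,*

$$F_i\Big(n,\ \frac{c^{\,h+1}}{(h!)^2\log(1/\gamma)}\Big)\le\eta,\qquad\text{where }h=\log^*\min\{n,\mu\}.$$

The proof is in the Appendix. While one market maker waits for a rare low offer, the other accumulates rewards in proportion to the wait. The next wait is exponential in those rewards.

**Corollary 2** *Let $I=2$, and fix a schedule as in Proposition 3.*

1. *If $\mu=\infty$ and $K$ is large, then $N^*>\mathrm{tow}\big(\lfloor\log K/(3\log\log K)\rfloor\big)$ with probability at least $1-\eta$.*
2. *If $\mu$ is finite and large, and $\vartheta\le1/\mu$, then $N^*=\infty$ with probability at least $1-\eta$.*

**Proof** In the first case, the floor in Proposition 3 up to the stated period is at least $K^{-2/3-o(1)}$, while $U^*=2/K$. In the second, the floor is at least $\mu^{-o(1)}$ in all periods, while $U^*\le4/\mu$. □

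In the second case, the floor exceeds the Bertrand–Nash offer $2/\mu$ by a factor of $\mu^{1-o(1)}$ forever.

## 4. Convergence times

We now show that the delay is absent from the ODE, and that the exponent in Corollary 1 cannot be improved. Under price priority, the replicator dynamics from uniform policies are the same for all market makers:

$$\dot y_k=y_k\Big(b_kP_k-\sum_ly_lb_lP_l\Big),\qquad y_k(0)=1/K. \tag{4}$$

Here, $b_k=k\vartheta$, and $P_k$ is the probability that $b_k$ is filled against $I-1$ rivals who draw from $y$. Let $\bar a(t)=\sum_kb_ky_k(t)$ be the mean offer.

**Proposition 4** *For all $K$ and all $t\ge0$, the solution of (4) satisfies*

$$c\big(\vartheta+(1+t)^{-(I-1)/I}\big)\le\bar a(t)\le C\big(\vartheta+(1+t)^{-(I-1)/I}\big).$$

*Its weight on the Nash range is at most $2e\vartheta$ for $t\le c\,\vartheta^{-I/(I-1)}$, and at least $1-\eta$ for $t\ge C\vartheta^{-I/(I-1)}$.*

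**Proposition 5** *Let the initial policies be uniform, let $C\vartheta^{-I/(I-1)}\le\mu\le\infty$, and let $N\ge\exp(C\vartheta^{-1/(I-1)})$. There is a constant learning rate for which, with probability at least $1-\eta$, every market maker has $F_i(N,U^*)\ge1-\eta$.*

Both proofs are in the Appendix. Together with Corollary 1, they determine the best convergence time.

**Corollary 3** *For uniform initial policies, small $\vartheta$, and $\mu\ge C\vartheta^{-I/(I-1)}$, the least $N$ for which some schedule achieves $\mathbb P(N^*\le N)\ge1/2$ is $\exp\big(\Theta(\vartheta^{-1/(I-1)})\big)$.*

## 5. Discussion and conclusions

A small tick narrows the set of equilibrium offers, but Cross learners may not reach that set. In a duopoly that runs for $N$ periods, no tick brings expected trading costs below order $1/\log N$. Entry changes the exponent of the convergence time: under price priority, a third market maker reduces it from $\exp(\Theta(K))$ to $\exp(\Theta(\sqrt K))$.

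The schedules $\gamma n^{-\alpha}$ with $0<\alpha<1$ satisfy condition (2) of CCP. Corollary 2 therefore shows that the almost sure convergence in their Proposition 1, which they state for partnership games, does not extend to Cross learning in the market making game. There, it can fail with probability arbitrarily close to one.

Our results have three limits. First, the constants are not optimised, and the floors exceed the Nash range only when $\mu$ and $K$ are large. We make no claim about the moderate values simulated by CCP. Second, for $I\ge3$ we bound the offers of one market maker. This bounds the convergence time, and we leave open the corresponding bound on the best offer. Third, Lemma 3 uses the absence of forced exploration, so the lower bounds do not cover EXP3, although it has the same ODE up to a change of time scale.

## Appendix. Proofs

### Proof of Proposition 3

*Step 1: Scales.* Put $\theta=(1-\alpha)/2$ and $L=1+1/\theta\ge3$. For a large constant $C_0$, define

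$$N_0=\lceil(C_0/\gamma)^{2/\theta}\rceil,\qquad N_{k+1}=\lceil\exp(N_k^\theta)\rceil .$$

Let $p_0=c/\log N_0$ be the floor from Proposition 2 with tolerance $\eta/2$. Set

$$\epsilon_k=\frac{\eta^2}{64(k+1)^2},\qquad p_k'=\frac{p_k}{24},\qquad p_{k+1}=\epsilon_kp_k'.$$

If $C_0$ is large, then $N_{k+1}\ge N_k^2$, and

$$N_k^\theta\ge\mathrm{tow}(k),\qquad p_k\gamma N_k^\theta\ge16L. \tag{5}$$

For the first inequality, $u_k=\theta N_k^\theta/2$ satisfies $u_{k+1}\ge(\theta/2)e^{2u_k}\ge e^{u_k}$. For the second, $N_k^{\theta/2}\ge C_0^{2^k}\ge24/\epsilon_k$ gives $p_kN_k^{\theta/2}\ge1$ by induction, and $\gamma N_k^{\theta/2}\ge C_0$.

Let $E_k$ be the event that $F_i(n,p_k)\le\eta$ for both $i$ and all $n\le N_k$. We discard three events:

- the complement of $E_0$, of probability at most $\eta/2$;
- the exceptions to Lemma 4 for all pairs $(p_k',\epsilon_k)$, of total probability at most $\eta/4$;
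- the event that $\sup_{i,n}Z_i(n)>B:=32/\eta$, of probability at most $\eta/8$.

*Step 2: From $E_k$ to $E_{k+1}$.* Write $N=N_k$. By (5),

$$s:=\sum_{n=1}^{N-1}\gamma_n\ge\gamma N^{2\theta}/2\ge8LN^\theta/p_k .$$

Let $\xi_n$ indicate that both offers in period $n$ exceed $p_k$. On $E_k$, its conditional mean is at least $3/4$ for $n<N$. The martingale part of $\sum_{n<N}\gamma_n\xi_n$ has variance at most $s/8$. By Chebyshev's inequality, this sum is at least $s/2$ on $E_k$, outside an event of probability $2/s\le N^{-\theta}$.

Some market maker $j$ then has $R_j(N)\ge p_ks/4$. Since $t_N\le3s$, inequality (3) gives

$$F_j(N,p_k')\le eB\,e^{-p_ks/8}\le\delta_k:=eB\exp(-LN^\theta)\le\eta. \tag{6}$$

By Lemma 3, outside an event of probability $2N_{k+1}\delta_k\le Ce^{-N^\theta}$, this bound persists until period $N_{k+1}$. Before period $N$, the event $E_k$ gives $F_j(n,p_k')\le\eta$. Lemma 4 now yields $E_{k+1}$.

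*Step 3: Finite $\mu$.* Take $k=\log^*\mu$ and $N=N_k$, so that $\mu\le N^\theta$. Every offer above $p_k'$ earns at least $\kappa=p_k'e^{-\mu}/2$ in expectation. By (5), $\kappa\gamma\ge N^{-\theta}e^{-N^\theta}$.

Fix $j$. For $n\ge N$, let $V_n=F_j(n,p_k')$ if $F_j(N,p_k')\le\delta_k$ and all her offers in periods $N,\dots,n-1$ exceed $p_k'$. Otherwise, let $V_n=0$. By (2), $\mathbb EV_{n+1}\le(1-\kappa\gamma_n)\mathbb EV_n$. The probability that $F_j(N,p_k')\le\delta_k$ and she ever again quotes at or below $p_k'$ is

$$\sum_{n\ge N}\mathbb EV_n\le\delta_k\Big(N+\sum_{n\ge2N}e^{-\kappa\gamma n^{2\theta}/2}\Big)\le\delta_k\big(N+C(\kappa\gamma)^{-1/(2\theta)}\big)\le C\delta_ke^{N^\theta/\theta}\le Ce^{-N^\theta}.$$

Outside these events, (6) persists forever. Lemma 4 then gives $F_i(n,p_{k+1})\le\eta$ for both $i$ and all $n$.

*Step 4: Conclusion.* The events discarded in Steps 2 and 3 have total probability at most $C\sum_kN_k^{-\theta}$, which is below $\eta/8$ for large $C_0$. On the remaining event, $F_i(n,p_{h+1})\le\eta$ for $h=\log^*\min\{n,\mu\}$. Finally,

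$$p_{h+1}=\frac{p_0\,(\eta^2/1536)^{h+1}}{((h+1)!)^2},$$

where $\log N_0\le C\log(1/\gamma)$ and $(h+1)!\le2^hh!$. □

### Proof of Proposition 4

Let $q_k=\sum_{l\ge k}y_l$, with $q_{K+1}=0$. By symmetry, $Iy_kP_k=q_k^I-q_{k+1}^I$. Let $\rho(t)=\int_0^t\sum_ly_lb_lP_l\,ds$ be the accumulated profit. Then $I\dot\rho$ is the expected lowest offer, and (4) gives

$$y_k(t)\le K^{-1}e^{b_kt-\rho(t)}. \tag{7}$$

*Step 1: Lower bounds.* Put $m=(1+\rho)/(1+t)$. If $a<m$, then $a(1+t)<(1+\rho)^2$. As in Lemma 2,

$$(1-a/m)^+\le\big(a(1+t)\big)^{-1/2}e^{\rho-at}.$$

By (7), the mean of the left-hand side under $y$ is at most $2(1+t)^{-1/2}$. Therefore $I\dot\rho\ge m\big(1-2I(1+t)^{-1/2}\big)$. Dividing by $I(1+\rho)$ and integrating gives

$$1+\rho(t)\ge e^{-4}(1+t)^{1/I}. \tag{8}$$

Similarly, $\bar a\ge m\big(1-2(1+t)^{-1/2}\big)\ge m/2$ for $t\ge15$. For $t\le15$, we have $y_k\ge e^{-15}/K$. Since also $\bar a\ge\vartheta$, the lower bound on $\bar a$ follows.

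If $t\le cK^{I/(I-1)}$, then $2\vartheta t\le1+\rho$ by (8). As $U^*\le2\vartheta$, inequality (7) bounds the weight on the Nash range by $2e\vartheta$.

*Step 2: A recursion across ticks.* Fix $t$, and define

$$S_k=\rho+\log\frac{q_k(t)}{q_k(0)},\quad\Gamma_k=\int_0^tq_k^{I-1}ds,\quad J_k=\frac1K\sum_{l>k}\Gamma_l,\quad\omega_k=\frac{y_k}{q_k},\quad\ell_k=\log^+(K\omega_k).$$

Summation by parts gives

$$0\le\dot S_k=\frac1{Iq_k}\Big(b_kq_k^I+\frac1K\sum_{l>k}q_l^I\Big)\le\frac1I\Big(b_kq_k^{I-1}+\frac1K\sum_{l>k}q_l^{I-1}\Big). \tag{9}$$

Moreover, $\frac d{dt}\log\omega_k=b_kP_k-\dot S_k$ and $IP_k\ge q_k^{I-1}+(I-1)q_{k+1}^{I-1}$. Integrating, and using $\omega_k(0)\ge1/K$, we obtain $(I-1)b_k\Gamma_{k+1}\le J_k+I\ell_k$ for $k<K$. Since $b_k\Gamma_{k+1}=k(J_k-J_{k+1})$, this implies

$$(1-\beta/k)J_k\le J_{k+1}+2\ell_k/k. \tag{10}$$

For $l\ge k\ge2$, Bernoulli's inequality gives $\prod_{j=k}^l(1-\beta/j)^{-1}\le(l/(k-1))^\beta\le2(l/k)^\beta$. Iterating (10) from $J_K=0$ therefore yields

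$$J_k\le4\,\Xi\,b_k^{-\beta}\quad(k\ge2),\qquad\text{where }\ \Xi=\frac1K\sum_{l=2}^{K-1}b_l^{\beta-1}\ell_l .$$

For $k\ge3$, take $j=\lceil k/2\rceil\ge2$. As $\Gamma_l$ is non-increasing in $l$, we have $b_k\Gamma_k\le3J_j$. By (9),

$$S_k\le(b_k\Gamma_k+J_k)/I\le2J_j\le16\,\Xi\,b_k^{-\beta}\qquad(k\ge3). \tag{11}$$

*Step 3: $\Xi$ is bounded uniformly in $K$ and $t$.* For $k<K$,

$$\omega_k\le\log(q_k/q_{k+1})\le S_k-S_{k+1}+\frac1{K-k}.$$

Let $g_k=b_k^2(1-b_k)$. Then $g_K=0$, $g_3\le3b_3/K$ and $g_k-g_{k-1}\le2b_k/K$. Summation by parts and (11) give

$$\sum_{k=3}^{K-1}g_k\omega_k\le1+\frac3K\sum_{k=3}^Kb_kS_k\le1+48\,\Xi .$$

Now use $\ell_k\le\log(1/g_k)+(2/\beta)(Kg_k\omega_k)^{\beta/2}$ for $3\le k<K$, and $\ell_2\le\log K$. The term $k=2$ and the terms $\log(1/g_k)$ contribute at most $C$ to $\Xi$. By Hölder's inequality,

$$\Xi\le C+\frac2\beta\Big(\frac1K\sum_kb_k^{-\frac{1-\beta}{1-\beta/2}}\Big)^{1-\beta/2}(1+48\,\Xi)^{\beta/2}\le C+C(1+48\,\Xi)^{\beta/2}.$$

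Since $\Xi$ is finite and $\beta/2<1$, it follows that $\Xi\le C$.

*Step 4: Upper bounds.* By (11), $S_k\le Cb_k^{-\beta}$ for $k\ge3$. If $I\ge3$, this also holds for $k=2$: inequality (10) at $k=1$ gives $J_1\le2J_2+4\log K\le CK^\beta$, and (9) gives $S_2\le J_1$. These cases cover every $b_k>U^*$. For such offers, (8) yields

$$q_k(t)\le e^{S_k-\rho}\le\exp\big(Cb_k^{-\beta}-e^{-4}(1+t)^{1/I}\big).$$

For a large constant $C'$, this is at most $\eta$ when $t\ge C'K^{I/(I-1)}$. It is at most $\exp(-c(1+t)^{1/I})$ when $b_k\ge C'(1+t)^{-(I-1)/I}$. The upper bound on $\bar a=K^{-1}\sum_kq_k$ follows. □

### Proof of Proposition 5

By Proposition 4, there is $T=C_1K^{1+\beta}$ such that $y(T)$ has weight at least $1-\eta/2$ on offers of at most $I\vartheta/(I-1)\le U^*$. Take $\gamma=T/(N-1)$.

*Step 1: Sensitivity along the ODE.* For a profile of policies $x$, let $\Pi_{ik}(x)$ be the expected payoff of $i$ from $b_k$ under price priority. Put $v_{ik}(x)=x_{ik}\Pi_{ik}(x)$. The replicator field is $f_i(x)=v_i(x)-\|v_i(x)\|_1\,x_i$.

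Identify $y$ with the symmetric profile, and let $d=\sum_i\|x_i-y\|_1$. We have $\Pi_{ik}(y)\le b_kq_k\le\bar a$ and $|\Pi_{ik}(x)-\Pi_{ik}(y)|\le b_kd$. Hence $\|v_i(x)-v_i(y)\|_1\le(2\bar a+d)d$, and

$$\|f_i(x)-f_i(y)\|_1\le(5\bar a+2d)\,d. \tag{12}$$

*Step 2: Errors.* The conditional mean increment of $x_i$ is $\gamma f_i(x)$, up to an error of norm at most $2I\gamma e^{-\mu\vartheta}$. By (12), an Euler step for $y$ has error at most $C\gamma^2$.

The martingale part of each of the $IK$ coordinates has variance at most $\gamma T$ by period $N$. By the inequalities of Doob and Markov, their maximal absolute values sum to at most $2IK\sqrt{\gamma T}/\eta$, with probability at least $1-\eta$. On this event, $d_n=\sum_i\|x_i(n)-y((n-1)\gamma)\|_1$ satisfies, for $n\le N$,

$$d_n\le\Delta+I\gamma\sum_{m<n}\big(5\bar a((m-1)\gamma)+2d_m\big)d_m,\qquad\Delta=C\big(K\sqrt{\gamma T}+T\gamma+Te^{-\mu\vartheta}\big).$$

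*Step 3: Conclusion.* Proposition 4 gives

$$\gamma\sum_{m<N}\bar a((m-1)\gamma)\le C\big(\vartheta T+(1+T)^{1/I}\big)\le CK^\beta .$$

If $d_m\le1/T$ for all $m<n$, Gronwall's inequality gives $d_n\le\Delta\exp(CK^\beta)$. Take the constant in the statement so large that $\gamma\le1/2$ and this bound is at most $\min\{1/T,\eta/2\}$. By induction, the bound holds for all $n\le N$. Hence $d_N\le\eta/2$, and $F_i(N,U^*)\ge1-\eta$ for every $i$. □
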